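# How large must the risk factor be? Peak versus average cost in robust economic control of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust economic control with zone tracking, a risk factor $\delta$ caps the stage cost, and the plant is operated in a robust control invariant set on which the cap holds. This paper asks how large $\delta$ must be relative to the best worst-case average cost $J^*$ of any causal controller. We consider stabilizable linear systems with $n$ measured states, bounded additive disturbances, a convex stage cost of linear growth, and no hard constraint other than the cap. When the cost is a norm, a nonempty zone exists at $\delta=O(n^{7/2})J^*$, and an average cost of at most $(1+\varepsilon)J^*$ is attainable at $\delta=(2n/\varepsilon)^{O(n)}J^*$. Neither bound depends on the system matrices, the norm or the disturbance set. For asymmetric costs the bounds also involve an asymmetry ratio. The exponent is of the right order, because a single-input system of oscillators requires $\delta\ge\frac18(12\varepsilon)^{-n/4}J^*$.

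**Keywords:** Economic control; robustness; risk factor; robust control invariant sets; linear systems.

## 1. Introduction

Economic model predictive control (EMPC) optimizes the long-run average of an operating cost. Under persistent disturbances, guarantees on this average are commonly obtained from invariant sets. Tube-based designs evaluate the stage cost over an invariant set around a steady state [2], and its maximum over that set bounds the closed-loop average, up to a horizon-dependent error [3].

Decardi-Nelson and Liu [1] made the cost level a design parameter. They choose a risk factor $\delta$, discard the states whose cost can exceed it, and track a robust control invariant subset of the remaining states, called the economic zone. Their simulations show that the average cost depends on $\delta$, and the value is chosen by tuning.

Two questions follow. How large must $\delta$ be for a zone to exist? How large must it be before confinement to the zone costs almost nothing? Neither threshold is obviously bounded in terms of the optimal average cost $J^*$. An optimal controller may let a slow mode accumulate disturbances for a very long time, and then remove them in one expensive move at a favorable moment.

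The closest earlier result is the inequality of Boyd and Doyle [4]: the peak gain of a stable scalar linear system of order $n$ is at most $2n+1$ times its RMS gain. It concerns one fixed linear loop. Minimizing the peak is the subject of $\ell_1$ control [5], which was treated for nonlinear state feedback by invariant sets in [6, 7]. Lower bounds on constrained min-max costs are computed in [8]. Averaging methods give nearly optimal controls for singularly perturbed systems [9] and for oscillators with a bounded input [10], in an asymptotic regime for a given model. To our knowledge, no earlier result bounds, uniformly over plants, the cap at which the optimal min-max average is recovered.

This paper gives such a bound for stabilizable linear systems with state feedback and no hard constraint other than the cap. The cost is convex and grows linearly, with asymmetry ratio $a$ (Assumption 2; $a=1$ for norms). The contributions are:

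- A linear feedback, obtained from one Riccati equation, that keeps the stage cost below $O(an^{7/2})J^*$ (Theorem 1).
- The main result: a risk factor $(2an/\varepsilon)^{O(n)}J^*$ permits an average cost of $(1+\varepsilon)J^*$, whatever the time constants of the plant (Theorem 2).
- An example showing that an exponent of order $n$ is necessary, and that risk factors polynomial in $n$ can lose a factor of order $\sqrt{n/\log n}$ (Theorem 3).

Section 2 formulates the problem. Section 3 constructs the controller, and Section 4 analyzes it. Section 5 gives the examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $z=(x,u)$ and $s_+=\max\{s,0\}$. A function is *sublinear* if it is convex and positively homogeneous. A trajectory is *nominal* if its disturbance is zero. The letter $c$ denotes absolute constants that may change from line to line. Euclidean norms and their operator norms are written $|\cdot|$.

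### 2.2 System description and control problem formulation

Consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\quad w(t)\in\mathbb W. \tag{1}$$

**Assumption 1 (System).** The pair $(A,B)$ is stabilizable, $B$ has full column rank, and $\mathbb W$ is compact and contains $0$.

**Assumption 2 (Linear growth).** The stage cost $\ell:\mathbb R^{n+m}\to\mathbb R$ is convex. There are a finite sublinear function $\varphi$, positive away from the origin, and a number $a\ge1$ such that for all $z,z'$,
$$\varphi(-z)\le a\varphi(z),\qquad \varphi(z)\le\ell(z),\qquad \ell(z+z')\le\ell(z)+\varphi(z').$$

Every norm satisfies Assumption 2 with $a=1$. So does every coercive convex piecewise affine cost, for some $a$, after a constant is added: for $\ell=\max_i(q_i^\top z+b_i)$ with $b_i\ge0$, take $\varphi=\max_i q_i^\top z$. This includes coercive sums of linear prices and $\ell_1$ zone penalties. The rank condition gives $m\le n$. It can always be arranged by minimizing $\ell$ and $\varphi$ over $\ker B$.

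A *policy* $\pi$ consists of an initial state and arbitrary maps $u(t)=\pi_t(w(0),\dots,w(t-1))$. This covers all causal state feedback controllers. Define
$$J(\pi)=\sup_{w(\cdot)}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\ell(x(t),u(t)),\qquad J^*=\inf_\pi J(\pi).$$
Since $\ell(0)\le\ell(z)+\varphi(-z)\le2a\,\ell(z)$ for every $z$, we have $\ell(0)\le2aJ^*$.

**Definition 1 (Economic zone).** An economic zone with risk factor $\delta$ is a nonempty set $\mathbb X_e$ such that every $x\in\mathbb X_e$ has an input $u$ with $\ell(x,u)\le\delta$ and $Ax+Bu+\mathbb W\subseteq\mathbb X_e$.

The cost test in [1] is applied to a state shifted by a disturbance, inside a prescribed target zone. Definition 1 applies it to the realized state and input.

Let $J_\delta$ be the infimum of $J(\pi)$ over the policies that keep $\ell\le\delta$ at all times and for all disturbances, with $\inf\emptyset=\infty$. Such policies exist exactly when an economic zone exists, and then $J^*\le J_\delta\le\delta$. The problem is to find the ratios $\delta/J^*$ at which $J_\delta$ becomes finite, and at which it becomes close to $J^*$.

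## 3. Robust economic control within a zone

Fix $\gamma>J^*$ and $\eta\in(0,1/10]$. Until the theorems are stated, and inside their proofs, costs are measured in units in which $\gamma=1$. We put $\kappa=(2an)^{c_0}$, where $c_0$ is a sufficiently large absolute constant. A constant is called *moderate* if it is at most $(2an/\eta)^{cn}$.

The controller will split the state into a part on which the uncapped controller acts cheaply and a backlog that is removed at a limited rate. To control the cost of keeping a backlog, we first separate the time scales of the plant.

### 3.1 Time-scale coordinates

By John's theorem [11], every norm on $\mathbb R^k$ is within a factor $\sqrt k$ of a Euclidean norm. Applied to $\max\{\varphi(z),\varphi(-z)\}$, it gives an inner product on $\mathbb R^{n+m}$ with
$$|z|\le\varphi(z)\le a\sqrt{2n}\,|z|. \tag{2}$$
Let $K$ be the linear-quadratic regulator gain for the stage cost $|z|^2$. Use the positive definite Riccati solution as the inner product on the state space. Put $F=A+BK$, which is stable, and $Cx=(x,Kx)$.

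The quadratic form $|(x,u)|^2+|Ax+Bu|^2-|x|^2$ is nonnegative and vanishes when $u=Kx$. Hence, for all $p,x,u$,
$$\langle p,x\rangle=\langle Cp,(x,u)\rangle+\langle Fp,Ax+Bu\rangle. \tag{3}$$
In particular $|p|^2=|Cp|^2+|Fp|^2$, so $F$ is a contraction.

The real Schur form gives an orthogonal decomposition $\mathbb R^n=X_1\oplus\dots\oplus X_r$ in which every $X_1\oplus\dots\oplus X_j$ is $F$-invariant. Each diagonal block carries one real eigenvalue or one conjugate pair, and the order can be prescribed. Let $1-\alpha_j$ be the eigenvalue modulus of block $j$. Let $P_j$ be the orthogonal projection onto $X_j$, and write $x_j=P_jx$.

**Proposition 1.** For any order of the blocks and any $i\ne j$,
$$|CP_j|\le2\sqrt{\alpha_j},\qquad |P_iFP_j|\le4\sqrt{\alpha_i\alpha_j},\qquad \sum_{k\ge0}|CF^kP_j|\le\frac{cn}{\sqrt{\alpha_j}}. \tag{4}$$
If $\alpha_1\ge\dots\ge\alpha_r$, then also
$$|CF^kP_j|\le cn\sqrt{\alpha_j}\,e^{-k\alpha_j/(4n)}. \tag{5}$$

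*Proof.* We use the Boyd–Doyle inequality for vector outputs. If $H(\zeta)=\sum_kH_k\zeta^k$ is a stable single-input transfer function of order at most $n$, then
$$\sum_k|H_k|\le(2n+1)\max_{|\zeta|=1}|H(\zeta)|. \tag{6}$$
The scalar argument carries over. The Hankel operator $(H_{k+l+1})_{k,l\ge0}$ has at most $n$ nonzero singular values $\sigma_s$, each at most $\max|H|$. Its singular value decomposition reads $H_{k+l+1}=\sum_s\sigma_su_s(k)\overline{v_s(l)}$. Taking $l=k$ and $l=k+1$, summing over $k$, and applying Cauchy–Schwarz gives $\sum_{k\ge1}|H_k|\le2\sum_s\sigma_s$.

Refine the Schur form to a complex orthonormal basis $e_1,\dots,e_n$ in which $F$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. Each block contains at most two of these vectors. We have $|Ce_i|^2=1-|Fe_i|^2\le1-|\lambda_i|^2$. Every $2\times2$ principal submatrix of $F$ is a triangular contraction, so $|F_{il}|^2\le(1-|\lambda_i|^2)(1-|\lambda_l|^2)$ for $i\neq l$. The first two bounds in (4) follow.

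Fix $i$ and let $\alpha=1-|\lambda_i|$. Put
$$y(\zeta)=(1-\lambda_i\zeta)(I-\zeta F)^{-1}e_i=e_i+\zeta(I-\zeta F)^{-1}(F-\lambda_iI)e_i,\qquad H(\zeta)=Cy(\zeta).$$
The vectors $y$ and $\zeta Fy$ differ only in coordinate $i$, where they equal $1$ and $\lambda_i\zeta$. On the unit circle, therefore,
$$|H|^2=|y|^2-|Fy|^2=1-|\lambda_i|^2\le2\alpha.$$
Since $CF^ke_i=\sum_{l\le k}\lambda_i^{k-l}H_l$, inequality (6) gives the third bound in (4).

For (5), note that $H$ is a vector polynomial of degree at most $i-1$ divided by $\prod_{l<i}(1-\lambda_l\zeta)$. Let
$$\mathcal B(\zeta)=\prod_{l<i}\frac{\zeta-\bar\lambda_l}{1-\lambda_l\zeta}.$$
Then $H/\mathcal B$ is analytic and bounded on $|\zeta|\ge1$. The maximum principle gives $|H|\le\sqrt{2\alpha}\,|\mathcal B|$ there.

Take $|\zeta|=R=1+\alpha/(2n)$. The ordering gives $1-|\lambda_l|\ge\alpha$ for $l<i$, and hence $1-|\lambda_l|R\ge(1-|\lambda_l|)/2$. Each factor of $\mathcal B$ thus has squared modulus
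$$1+\frac{(R^2-1)(1-|\lambda_l|^2)}{|1-\lambda_l\zeta|^2}\le1+\frac{10}{n}.$$
Applying (6) to the stable function $H(R\zeta)$ yields $\sum_lR^l|H_l|\le cn\sqrt\alpha$. Since $|\lambda_i|R\le1$ and $R\ge e^{\alpha/(4n)}$, the convolution formula gives (5). ∎

Except in the proof of Theorem 1, we use the order $\alpha_1\ge\dots\ge\alpha_r$. Define the time scales $T_j=4n/\alpha_j$ and the two norms
$$\|x\|=\sum_j\frac{|x_j|}{\sqrt{\alpha_j}},\qquad [x]=\sum_j\frac{\|x_j\|}{T_j}.$$
Let $\Theta_j$ be an orthogonal polar factor of the $j$th diagonal block of $F$, and put
$$\Theta=\operatorname{diag}(\Theta_j),\qquad \Lambda=\operatorname{diag}\big((1-1/T_j)\Theta_j\big).$$
The map $\Theta$ preserves both norms, and $\|\Theta x-\Lambda x\|=[x]$.

Let $V(x)$ be the least value of $\sum_{k\ge0}\varphi(z(k))$ over nominal trajectories from $x$. The minimum is attained, by a diagonal argument and Fatou's lemma. The function $V$ is sublinear and satisfies $V(x)\le\varphi(x,u)+V(Ax+Bu)$.

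The next proposition shows that $\|x\|$ measures the cost of removing $x$, while $[x]$ bounds the cost of keeping it for one step.

**Proposition 2.** Every nominal trajectory of at most polynomial growth satisfies
$$\|x_j(k)\|\le\kappa\sum_{t\ge k}e^{-(t-k)/T_j}\varphi(z(t)). \tag{7}$$
For all $x,s\in\mathbb R^n$ and $u\in\mathbb R^m$,
$$\|x\|/\kappa\le V(x)\le\kappa\|x\|, \tag{8}$$
$$\varphi(Cx)+V((F-\Theta)x)\le\kappa[x], \tag{9}$$
$$V(x-s)\le\varphi(x,u)+V(Ax+Bu-\Theta s)+\kappa[s]. \tag{10}$$

*Proof.* Iterating (3) gives $\langle p,x(k)\rangle=\sum_{t\ge k}\langle CF^{t-k}p,z(t)\rangle$. Taking $p=x_j(k)$ and using (2) and (5) gives (7), with $cn$ in place of $\kappa$. Applied to a minimizing trajectory, this gives the lower bound in (8). The upper bound follows from (2) and (4) with $u=Kx$.

The $j$th diagonal block of $F$ is a contraction whose determinant has modulus at least $1-2\alpha_j$. Its singular values therefore lie in $[1-2\alpha_j,1]$, and it is within $2\alpha_j$ of $\Theta_j$. Together with (4), this gives
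$$|Cx|+\|(F-\Theta)x\|\le cn\sum_j\sqrt{\alpha_j}\,|x_j|\le cn^2[x].$$
For $c_0$ large enough, (9) follows. To obtain (10), apply the input $u-Ks$ at the state $x-s$, and use subadditivity and (9) at $-s$. ∎

### 3.2 Storage function and backlog price

Following the notion of available storage [12], define
$$h(x)=\inf_{\pi:\,x(0)=x}\ \sup_{w(\cdot),\,T\ge0}\ \sum_{t<T}\big(\ell(z(t))-1\big),\qquad h^+(y)=\sup_{w\in\mathbb W}h(y+w).$$

**Proposition 3.** The function $h$ is finite and nonnegative, and
$$h(x+v)\le h(x)+V(v), \tag{11}$$
$$h(x)=\max\Big\{0,\ \min_u\big(\ell(x,u)-1+h^+(Ax+Bu)\big)\Big\}. \tag{12}$$

*Proof.* Take a policy with $J(\pi)<1$. Suppose every finite disturbance history had a finite extension over which $\ell-1$ has positive sum. Concatenating such extensions would give $J(\pi)\ge1$. Some history therefore has no such extension, and $h$ vanishes at the state it reaches.

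Adding a minimizing nominal trajectory from $v$ to a policy raises each partial sum by at most $V(v)$. This proves (11), so $h$ is finite and Lipschitz. Splitting off the first step gives (12), because the continuation can be chosen separately for each $w(0)$. The minimum is attained because $\ell$ is coercive. ∎

Let $\mu(x)$ be a minimizer in (12). Then
$$\ell(x,\mu(x))+h^+(Ax+B\mu(x))\le h(x)+1. \tag{13}$$
The feedback $\mu$ has average cost at most $1$, but (13) gives no uniform bound on its peak cost.

We next need a price for the backlog. It must be close to $V$, and it must grow very little while the backlog waits.

**Proposition 4.** There are a sublinear function $U$ and a moderate constant $M_1$ such that
$$(1-2\eta)V\le U\le(1-\eta)V,\qquad U(\Lambda x)\le U(x)+M_1[x]. \tag{14}$$

*Proof.* Put $\nu=\eta/(4n)$ and $N_D=\lceil2\pi\kappa^2/\nu\rceil^n$. By (10), $V(x)\le V(\Theta x)+\kappa[x]$ for every $x$.

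Let $k\ge1$. Dirichlet's pigeonhole argument, applied to the eigenvalues of $\Theta^k$, gives an integer $1\le i\le N_D$ with $\|\Theta^{ki}x-x\|\le\nu\|x\|/\kappa^2$ for all $x$. Therefore
$$V(\Theta^kx)\le V(\Theta^{ki}x)+\kappa N_Dk[x]\le(1+\nu)V(x)+\kappa N_Dk[x].$$

On $Y_j=X_j\oplus\dots\oplus X_r$ we have $[x]\le\kappa V(x)/T_j$. With $\sigma=\kappa^2N_D$, define on $Y_j$ the sublinear function
$$V_j(x)=\sup_{k\ge0}\,(1+\sigma/T_j)^{-k}V(\Theta^kx).$$
It satisfies $V\le V_j\le(1+\nu)V$ and $V_j(\Theta x)\le(1+\sigma/T_j)V_j(x)$.

Give slower subspaces slightly lower weights, $g_j=(1+2\nu)^{r-j}$, and set
$$U_0(x)=\min\Big\{\sum_jg_jV_j(y^j):\ y^j\in Y_j,\ \sum_jy^j=x\Big\}.$$
This function is sublinear. Since $g_1(1+\nu)\le1+\eta$, we have $V\le U_0\le(1+\eta)V$.

We claim that every minimizing decomposition satisfies
$$V(y^j)\le4\kappa T_j[x]/\nu. \tag{15}$$
For $j=r$ this follows from $V(y^r)\le U_0(x)\le2\kappa T_r[x]$. For $j<r$, put
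$$x'=x_1+\dots+x_j,\qquad s=y^1+\dots+y^j-x',\qquad S=\sum_{i\le j}V(y^i).$$
Then $s\in Y_{j+1}$ and $V(\pm x')\le\kappa T_j[x]$. Replacing $(y^1,\dots,y^{j+1})$ by $(x',0,\dots,0,y^{j+1}+s)$ cannot lower the objective. Hence
$$g_jS\le2V(x')+g_{j+1}(1+\nu)\big(S+V(-x')\big).$$
Since $g_j-g_{j+1}(1+\nu)\ge\nu$, this proves (15).

Applying $\Theta$ to the decomposition now gives
$$U_0(\Theta x)\le U_0(x)+\sum_j\frac{2\sigma}{T_j}V(y^j)\le U_0(x)+\frac{8n\kappa\sigma}{\nu}[x].$$
Also $U_0(\Lambda x)\le U_0(\Theta x)+2\kappa[x]$. The function $U=(1-2\eta)U_0$ satisfies (14). ∎

### 3.3 Design of the controller

The backlog is removed with a finite library of trajectories. Let $v^1,\dots,v^{N_L}$ be a maximal subset of $\mathcal V=\{V\le1\}$ that is $\eta/\kappa$-separated in $\|\cdot\|$. Comparing volumes gives $N_L\le(1+2\kappa^2/\eta)^n$, which is moderate.

We have $\mathcal V\subseteq\operatorname{conv}\{v^i\}+\eta\mathcal V$. Comparing support functions gives $(1-\eta)\mathcal V\subseteq\operatorname{conv}\{v^i\}$. Every vector $v$ can thus be written as $v=\sum_i\theta_iv^i$ with $\theta_i\ge0$ and $\sum_i\theta_i=V(v)/(1-\eta)$.

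Let $z^i(\cdot)$ be a minimizing nominal trajectory from $v^i$. To *dispatch* $v$ at time $t$ is to start the nominal trajectory $\sum_i\theta_iz^i(\cdot)$ at that time. Suppose one vector $v(t)$ is dispatched at each time. Let $e(t)$ be the sum of the current state–input pairs of all trajectories dispatched up to and including time $t$. Since $\sum_k\varphi(z^i(k))\le1$ for every $i$,
$$\sum_{t<T}\varphi(e(t))\le\frac{1}{1-\eta}\sum_{t<T}V(v(t)),\qquad \varphi(e(t))\le2N_L\max_{k\le t}V(v(k)). \tag{16}$$

The controller has a rate limit $\Delta>0$, which is fixed in Section 4.

**Algorithm 1 (Control with a rate-limited backlog).** Start from $x(0)=0$ with internal states $\chi=b=0$. At each time $t$:

1. Choose $\xi$ attaining $\Psi(\chi)=\min_\xi\{h(\xi)+U(\chi-\xi)\}$. Put $d=\chi-\xi$ and $y=A\xi+B\mu(\xi)$.
2. Put $\beta=\min\{1,\Delta/U(d)\}$, with $\beta=1$ if $d=0$.
3. Dispatch $v(t)=\beta d+b$.
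4. Apply $\mu(\xi)+(1-\beta)Kd$ plus the input component of $e(t)$.
5. Recover $w(t)$ from the next state, and update
$$\chi^+=y+w(t)+(1-\beta)\Lambda d,\qquad b^+=(1-\beta)(F-\Lambda)d.$$

By induction and linearity, $x(t)$ equals $\chi+b$ plus the current states of the trajectories dispatched before time $t$. Consequently
$$z(t)=(\xi,\mu(\xi))+(1-\beta)Cd+e(t). \tag{17}$$

**Remark 1.** Algorithm 1 shows which performance is attainable. It uses the storage function $h$ and an exponentially large library, and we do not claim that it is computationally efficient.

## 4. Performance analysis

Theorem 1 bounds the risk factor needed for a zone to exist. Its proof also bounds the size of the disturbances, which is needed for Theorem 2.

**Theorem 1.** Under Assumptions 1 and 2, there is an economic zone with risk factor $c\,a\,n^{7/2}J^*$ that contains the origin. It is kept invariant by the feedback $u=Kx$, and $K$ does not depend on $\mathbb W$.

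*Proof.* In this proof, order the blocks so that $\alpha_1\le\dots\le\alpha_r$. Fix $j$, and let $D$ be the ball of radius $\varrho=1/(2\sqrt{n\alpha_j})$ in the invariant subspace $X_1\oplus\dots\oplus X_j$. Then $FD\subseteq D$. By (4), $|Cp|\le1$ on $D$, so $\langle Cp,z\rangle\le\ell(z)$ for $p\in D$. Define the convex function
$$G(p)=\sup_y\{\langle p,y\rangle-h^+(y)\}.$$

We first check that $G$ is bounded on $D$. Clearly $G\ge-h^+(0)$. The numbers $\theta_k=\max_{p\in D}|CF^kp|$ are nonincreasing, at most $1$, and exponentially decaying. Along the nominal trajectory from $y$ under $\mu$, (13) gives $\sum_{t<k}\varphi(z(t))\le h(y)+k$. By (3) and summation by parts,
$$\langle p,y\rangle\le\sum_k\theta_k\varphi(z(k))\le h(y)+\sum_k\theta_k.$$
Since $h\le h^+$, we obtain $G\le\sum_k\theta_k$ on $D$.

Now let $p\in D$ and $w\in\mathbb W$. For any $y$, put $x=y+w$ and $y'=Ax+B\mu(x)$. By (13) and (3),
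$$h^+(y)\ge h(x)\ge\langle Cp,(x,\mu(x))\rangle-1+\langle Fp,y'\rangle-G(Fp)=\langle p,y+w\rangle-1-G(Fp).$$
This also holds for $w=0$. Therefore
$$G(p)+\langle p,w\rangle_+\le G(Fp)+1.$$

Let $p$ be uniform on the boundary sphere of $D$. The restriction of $F$ to the span of $D$ is a contraction, hence a convex combination of orthogonal maps. Convexity gives $\mathbb E\,G(Fp)\le\mathbb E\,G(p)$. It follows that
$$1\ge\mathbb E\langle p,w\rangle_+\ge\frac{\varrho|w_j|}{4\sqrt n},\qquad\text{so}\qquad |w_j|\le8n\sqrt{\alpha_j}.$$
Combining this with (2) and (4),
$$\sum_{k\ge0}\max_{w\in\mathbb W}\varphi(CF^kw)\le a\sqrt{2n}\sum_j8n\sqrt{\alpha_j}\sum_k|CF^kP_j|\le c\,a\,n^{7/2}. \tag{18}$$

The states reachable from $0$ under $u=Kx$ form an invariant set. On this set, $\ell\le\ell(0)+c\,a\,n^{7/2}$, and $\ell(0)\le2a$. The gain $K$ does not depend on the unit of cost. Restoring the units and letting $\gamma\downarrow J^*$ completes the proof. ∎

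We return to the order $\alpha_1\ge\dots\ge\alpha_r$. By (18), $\ell(0)+V(w)\le\kappa$ for all $w\in\mathbb W$. Using $u=Kx$ in (12), together with (9) and (11), we obtain
$$h(x)\le h(\Theta x)+\kappa\,(1+[x]). \tag{19}$$

Call a state $\xi$ *settled* if
$$h(\xi)\le h(s)+(1-\eta)V(\xi-s)\quad\text{for all }s.$$
The next proposition shows that the uncapped feedback $\mu$ is cheap at such states.

**Proposition 5.** There is a moderate constant $M_2\ge1$ such that every settled state $\xi$ satisfies
$$\varphi(\xi,\mu(\xi))\le M_2,\qquad[\xi]\le M_2,\qquad[A\xi+B\mu(\xi)]\le M_2.$$

*Proof.* Let $x(k)$ be the nominal trajectory from $\xi$ under $\mu$. Put $\varphi_t=\varphi(z(t))$ and $\Phi_k=\sum_{t<k}\varphi_t$. By (13),
$$0\le h(x(k))\le h(\xi)-\Phi_k+k. \tag{20}$$
The trajectory therefore grows at most linearly, and (7) applies. Define
$$S(L)=\sum_{t\ge0}e^{-t/L}\varphi_t,\qquad T_0=1,\qquad\rho_j=\frac{S(T_j)}{T_j},\qquad\omega=\frac{48n\kappa^2}{\eta}.$$
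We show that the cost rate on each time scale is controlled by the rates on the slower ones:
$$\rho_j\le\omega^2\Big(1+\sum_{i>j}\rho_i\Big),\qquad j=0,\dots,r. \tag{21}$$

If $j<r$ and $T_{j+1}\le2\omega T_j$, then $\rho_j\le2\omega\rho_{j+1}$ because $S$ is nondecreasing, and (21) holds.

Otherwise put $L=\omega T_j$, so that $T_i\ge2L$ for all $i>j$. Split $x(k)=x^f(k)+x^s(k)$ into the blocks $i\le j$ and the blocks $i>j$. Define
$$s_k=\Theta^{-k}x^s(k),\qquad E_k=\|x^f(k)\|+k+k\,[x^s(k)].$$
Applying (19) $k$ times, and then (11) and (20), gives
$$h(s_k)\le h(x(k))+\kappa E_k\le h(\xi)-\Phi_k+2\kappa E_k.$$
Applying (10) $k$ times along the trajectory gives $V(\xi-s_k)\le\Phi_k+\kappa E_k$. Since $\xi$ is settled, it follows that
$$\eta\,\Phi_k\le3\kappa E_k\quad\text{for all }k. \tag{22}$$

Multiply (22) by $e^{-k/L}$ and sum over $k\ge0$. On the left,
$$\sum_ke^{-k/L}\Phi_k=\frac{S(L)}{e^{1/L}-1}\ge\frac{L\,S(L)}2.$$
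For $1\le i\le j$ we have $T_i\le L/\omega\le L/2$, so (7) gives
$$\sum_ke^{-k/L}\|x_i(k)\|\le\kappa S(L)\sum_{l\ge0}e^{-l/(2T_i)}\le\frac{3\kappa L\,S(L)}{\omega}.$$
For the remaining blocks, (7) gives $[x^s(k)]\le\kappa e^{k/(2L)}\sum_{i>j}\rho_i$. Using $\sum_kke^{-k/(2L)}\le4L^2$, we arrive at
$$\frac\eta2L\,S(L)\le\frac{9n\kappa^2}{\omega}L\,S(L)+12\kappa^2L^2\Big(1+\sum_{i>j}\rho_i\Big).$$
Since $9n\kappa^2/\omega\le\eta/4$, this implies $S(L)/L\le\omega(1+\sum_{i>j}\rho_i)$. Finally $\rho_j\le\omega S(L)/L$, which proves (21).

Downward induction in (21) gives $1+\sum_{j=0}^r\rho_j\le(1+\omega^2)^{n+1}$. We have $\varphi_0\le\rho_0$. By (7), both $[x(0)]$ and $[x(1)]$ are at most $2\kappa\sum_j\rho_j$. Hence $M_2=2\kappa(1+\omega^2)^{n+1}$ suffices. ∎

We can now prove the main result.

**Theorem 2.** There is an absolute constant $c$ with the following property. Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1$, and let
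$$\delta\ge\Big(\frac{2an}{\varepsilon}\Big)^{cn}J^*.$$
Then $J_\delta\le(1+\varepsilon)J^*$. More precisely, there are a bounded convex economic zone $\mathbb X_e\ni0$ with risk factor $\delta$ and a static state feedback that keeps $\mathbb X_e$ invariant with $\ell\le\delta$. From every state in $\mathbb X_e$, this feedback has worst-case average cost at most $(1+\varepsilon)J^*$.

*Proof.* If $J^*=0$, the claim follows from Theorem 1. Otherwise take $\eta=\varepsilon/20$ and $\gamma=(1+\eta)J^*$, normalize $\gamma=1$, and run Algorithm 1.

*Step 1: the backlog stays bounded.* By minimality and the subadditivity of $U$, the state $\xi$ chosen in the algorithm satisfies $h(\xi)\le h(s)+U(\xi-s)$ for all $s$. By (14) it is settled, so Proposition 5 applies.

Taking $s=\Theta^{-1}y$ in (10) gives $V(\xi-\Theta^{-1}y)\le2\kappa M_2$. Hence $\|y-\Theta\xi\|\le2\kappa^2M_2$. Since $\|w\|\le\kappa^2$ and $\|\Theta\xi-\Lambda\xi\|\le M_2$,
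$$\|y+w-\Lambda\xi\|\le M_3:=4\kappa^2M_2.$$
The update can be written as
$$\chi^+=\Lambda\big((1-\beta)\chi+\beta\xi\big)+(y+w-\Lambda\xi).$$
We have $\|\xi_j\|\le M_3T_j$ and $(1-1/T_j)M_3T_j+M_3=M_3T_j$. By induction, $\|\chi_j\|\le M_3T_j$ at all times. Thus $[d]\le2nM_3$, whatever the value of $\Delta$.

*Step 2: choice of the rate limit.* By (8), (9) and Step 1,
$$M_1[d]+\varphi(Cd)+2V((F-\Lambda)d)\le M_4:=2n(M_1+4\kappa)M_3.$$
Set $\Delta=M_4/\eta$, and let $q=U(\beta d)\le\Delta$ be the price of the backlog removed at the current step. Either $\beta=1$ or $q=\Delta$. In both cases
$$(1-\beta)M_4\le\eta q. \tag{23}$$
So the cost of waiting is at most a fraction $\eta$ of the amount being removed.

*Step 3: average cost.* Write $\ell^\circ=\ell(\xi,\mu(\xi))$. By (13), (14) and (23),
$$\Psi(\chi^+)\le h(y+w)+(1-\beta)U(\Lambda d)\le\Psi(\chi)+1-\ell^\circ-(1-\eta)q.$$
Since $\Psi\ge0$, summation gives
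$$\sum_{t<T}\big(\ell^\circ+(1-\eta)q\big)\le T+\Psi(0).$$
By (17) and Assumption 2,
$$\ell(z(t))\le\ell^\circ+(1-\beta)\varphi(Cd)+\varphi(e(t)). \tag{24}$$
Sum (24) and use (16), charging each dispatched vector $b$ to the step that produced it. With (14) and (23) we obtain
$$\sum_{t<T}\ell(z(t))\le\sum_{t<T}\Big(\ell^\circ+\frac{q}{(1-\eta)(1-2\eta)}+\eta q\Big)\le(1+7\eta)\big(T+\Psi(0)\big). \tag{25}$$

*Step 4: peak cost.* Every dispatched vector satisfies $V(v(t))\le2\Delta+M_4$. By (24) and (16),
$$\ell(z(t))\le2a+M_2+M_4+2N_L(2\Delta+M_4).$$
This constant is moderate. In the original units it is at most $(2an/\varepsilon)^{cn}J^*$. By (25), the average cost is at most $(1+7\eta)(1+\eta)J^*\le(1+\varepsilon)J^*$.

*Step 5: a static feedback.* In the normalized units, define $h_\delta$ in the same way as $h$, but with $\ell-(1+7\eta)$ in place of $\ell-1$, and using only policies that keep $\ell\le\delta$. By (25) and Step 4, $h_\delta(0)<\infty$. The set $\mathbb X_e=\{h_\delta<\infty\}$ is bounded because $\ell$ is coercive. It is convex because convex combinations of such policies are again such policies.

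For $x\in\mathbb X_e$, these policies form a compact set under pointwise convergence, by Tychonoff's theorem. The objective is lower semicontinuous, so a minimizer exists. Let $\mu_\delta(x)$ be its first input. Then $\ell(x,\mu_\delta(x))\le\delta$, and
$$\ell(x,\mu_\delta(x))+h_\delta(Ax+B\mu_\delta(x)+w)\le h_\delta(x)+1+7\eta\quad\text{for all }w\in\mathbb W.$$
Thus $\mathbb X_e$ is invariant. Since $h_\delta\ge0$, summing this inequality gives the bound on the average cost. ∎

## 5. Illustrative examples

### 5.1 Process description

Consider $N=n/2$ undamped oscillators with one real input:
$$x_j(t+1)=e^{\mathrm i\theta_j}x_j(t)+u(t)+w_j(t),\qquad x_j\in\mathbb C,\quad|w_j|\le1.$$
The numbers $\theta_1,\dots,\theta_N,2\pi$ are rationally independent, and the system is controllable. The cost is the norm $\ell=|u|+\sigma|x|$ with a small $\sigma>0$. In this section $|\cdot|$ is the standard Euclidean norm.

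A single impulse corrects all the oscillators at once if it is applied when their phases align. A cap on the cost prevents the controller from making full use of these rare moments. Averaging over the torus of phases, used below, is also the basis of the analysis in [10].

### 5.2 Effect of the risk factor

**Theorem 3.** Let $n\ge2$ be even and $0<\varepsilon\le1/20$. For all sufficiently small $\sigma>0$, the system of Section 5.1 has $J^*>0$ and satisfies:

1. $J_\delta>(1+\varepsilon)J^*$ whenever $\delta\le\frac18(12\varepsilon)^{-n/4}J^*$.
2. $J_\delta\ge\frac18\sqrt{n/\log(8\delta/J^*)}\;J^*$ whenever $\delta\ge J^*$.

*Proof.* The disturbance can force $|x_1(t)|\ge1$ for all $t\ge1$, so $J^*\ge\sigma$.

The single impulse $u(k)=-1$ steers the initial state $v^k=(e^{-\mathrm i(k+1)\theta_j})_j$ to zero. By Kronecker's theorem, the points $v^k$ are dense in the torus, whose convex hull is $\mathbb W$. Hence $\mathbb W\subseteq(1+\varepsilon/4)\operatorname{conv}\{v^0,\dots,v^{k_0}\}$ for some $k_0$. Answer each disturbance with the corresponding combination of impulses. Each disturbance then causes a total cost of at most $(1+\varepsilon/4)(1+\sigma\sqrt N(k_0+1))$. For small $\sigma$, this gives $J^*\le1+\varepsilon/2$.

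Now take any policy that keeps $\ell\le\delta$. Its state is bounded. Under the disturbance $w_j(t)=e^{\mathrm i(t+1)\theta_j}$,
$$e^{-\mathrm i(t+1)\theta_j}x_j(t+1)-e^{-\mathrm it\theta_j}x_j(t)=e^{-\mathrm i(t+1)\theta_j}u(t)+1.$$
Put $f(t)=\frac1N\sum_j\cos((t+1)\theta_j)$. The left side telescopes, so the time average of $u(t)f(t)$ tends to $-1$.

For any $\tau>0$ we have $|uf|\le\tau|u|+\delta(|f|-\tau)_+$. By Weyl's equidistribution theorem, $f(t)$ is asymptotically distributed as the mean $\bar f$ of the cosines of $N$ independent uniform angles $\vartheta_j\in[-\pi,\pi]$. Therefore
$$1\le\tau J_\delta+\delta\,\mathbb E(|\bar f|-\tau)_+. \tag{26}$$

For the first claim, put $g=4\varepsilon$ and $\tau=1-g$. Markov's inequality and $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ give
$$\mathbb P(\bar f>1-g)\le e^{N/2}\Big(\mathbb E\,e^{-\vartheta_1^2/(\pi^2g)}\Big)^N\le\Big(\frac{\pi eg}{4}\Big)^{N/2}\le(3g)^{N/2}.$$
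The law of $\bar f$ is symmetric. Since $J^*\le2$, the hypothesis gives $\delta\le\frac14(3g)^{-N/2}$, so the last term in (26) is at most $g/2$. Thus
$$J_\delta\ge\frac{1-g/2}{1-g}\ge1+2\varepsilon>(1+\varepsilon)J^*.$$

For the second claim, take $\tau=2\sqrt{\log(8\delta/J^*)/n}$. Hoeffding's inequality gives
$$\mathbb P(|\bar f|>\tau)\le2e^{-N\tau^2/2}=\frac{J^*}{4\delta}.$$
The last term in (26) is then at most $1/2$, and $J_\delta\ge1/(2\tau)\ge J^*/(4\tau)$. ∎

### 5.3 Comparison with the threshold for existence

The threshold in Theorem 1 must also grow with $n$. Consider the system without inputs
$$x_j(t+1)=(1-\alpha_j)x_j(t)+\alpha_jv_j(t),\qquad\sum_j|v_j(t)|\le1,\qquad\ell=\sum_j|x_j|,$$
with $\alpha_j=\sigma^{2(n-j+1)}$. From $x(0)=0$ we have $\sum_{t<T}|x_j(t)|\le\sum_{t<T}|v_j(t)|$, so $J^*\le1$.

Start from any state with $\ell\le n$, and apply $v_j=1$ for $\lceil1/(\sigma\alpha_j)\rceil$ steps, for $j=1,\dots,n$ in turn. As $\sigma\to0$, phase $j$ brings $x_j$ to $1-o(1)$. The later phases last $o(1/\alpha_j)$ steps in total and change $x_j$ by $o(1)$. The cost therefore reaches $n-o(1)$, and every economic zone has $\delta\ge(n-o(1))J^*$.

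## 6. Concluding remarks

For stabilizable linear systems with norm costs, the two roles of the risk factor require very different values. A polynomial multiple of the optimal average cost always yields a nonempty economic zone. Recovering the optimal average within a factor $1+\varepsilon$ can require a multiple $\frac18(12\varepsilon)^{-n/4}$, and $(2n/\varepsilon)^{O(n)}$ always suffices. Arbitrarily slow or ill-conditioned dynamics do not affect either upper bound.

The exact constant in the exponent is not determined here, nor is the order of the existence threshold between $n$ and $n^{7/2}$. The proof of Theorem 2 postpones control effort, which relies on the cost being finite and growing linearly. Additional hard constraints, quadratic penalties and nonlinear plants remain open.

## References

[1] B. Decardi-Nelson and J. Liu, "Robust economic model predictive control with zone tracking," arXiv:2109.09810, 2021.

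[2] F. A. Bayer, M. A. Müller, and F. Allgöwer, "Tube-based robust economic model predictive control," *Journal of Process Control*, vol. 24, 2014.

[3] L. Schwenkel, J. Köhler, M. A. Müller, and F. Allgöwer, "Robust economic model predictive control without terminal conditions," arXiv:1911.12235, 2019.

[4] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, pp. 1–6, 1987.

[5] M. A. Dahleh and J. B. Pearson, "$\ell^1$-optimal feedback controllers for MIMO discrete-time systems," *IEEE Transactions on Automatic Control*, vol. 32, 1987.

[6] F. Blanchini and M. Sznaier, "Persistent disturbance rejection via static-state feedback," *IEEE Transactions on Automatic Control*, vol. 40, 1995.

[7] J. S. Shamma, "Optimization of the $\ell^\infty$-induced norm under full state feedback," *IEEE Transactions on Automatic Control*, vol. 41, 1996.

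[8] T. H. Summers and P. J. Goulart, "Performance bounds for constrained linear min-max control," arXiv:1307.2087, 2013.

[9] V. Gaitsgory and S. Rossomakhine, "Averaging and linear programming in some singularly perturbed problems of optimal control," arXiv:1309.3734, 2013.

[10] A. Fedorov and A. Ovseevich, "Asymptotic control theory for a system of linear oscillators," arXiv:1308.6090, 2013.

[11] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[12] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, 1972.
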